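# A sharp dimension threshold for the unscaled adjacency spectral embedding of stochastic blockmodel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unscaled adjacency spectral embedding gives every retained eigenvector the same weight, whether it carries signal or noise. We ask how many eigenvectors can be retained before square error clustering stops finding the blocks of a stochastic blockmodel. For dense undirected models of full rank, the answer is all but $(\kappa_*+o(1))\,n/\log n$ of them, where $\kappa_*$ is an explicit function of the block proportions. In every dimension from the rank up to this threshold, all nodes are assigned correctly. Just past it, a positive fraction are mis-assigned. For two blocks the critical number of discarded eigenvectors is asymptotic to $2n/\log_2 n$, whatever the model parameters.

## 1 Background and Overview

Sussman, Tang, Fishkind and Priebe (2012) estimate the blocks of a stochastic blockmodel by representing the nodes with the $d$ leading singular vectors of the adjacency matrix and then minimizing a square error criterion. Their main theorems use the singular vectors without scaling, and take $d$ equal to the rank of the model.

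The rank is seldom known, so it is natural to ask how large $d$ may be. If each coordinate is scaled by the square root of its singular value, superfluous coordinates are damped. Without scaling, a noise coordinate has as much total weight as a signal coordinate. When $d=n$ the embedded nodes form a regular simplex, and all partitions into $K$ nonempty parts have the same square error. The procedure must therefore break down somewhere. We determine where.

With the correct dimension, Lyzinski et al. (2014) proved perfect clustering; see also Rohe et al. (2011) and Lei and Rinaldo (2015). Fishkind et al. (2013) proved consistency for the scaled embedding when $d$ is a fixed upper bound on the rank. Taing and Levin (2026) bound the row-wise error of the scaled embedding of weighted graphs. Their bound has order $\sqrt d\,n^{-1/4}$ up to logarithms, so it is informative for $d$ below about $\sqrt n$. These results on excess dimensions rely on the extra coordinates being small. We know of no earlier threshold for the unscaled embedding.

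Our threshold can be guessed as follows. Clustering whitened data in two groups amounts to finding a sign vector near a subspace, a connection used by Davis, Díaz and Wang (2021) for Gaussian mixtures. Here the sign vector should be nearly orthogonal to the $r=n-d$ discarded eigenvectors. The true labels have inner products of order $n^{-1/2}$ with them. If the eigenvectors were Gaussian, an unrelated sign vector would do as well with probability about $n^{-r/2}$. This balances the $2^n$ candidates at $r=2n/\log_2n$.

For independent Gaussian vectors, such computations were justified by Costello (2009) and Turner, Meka and Rigollet (2020). The eigenvectors of a graph are neither Gaussian nor rotationally invariant, and both directions need other arguments.

Section 2 describes the model and the procedure. Section 3 proves the main theorem, given a proposition on spurious partitions that is established in Section 4. Section 5 discusses the scope of the result. Technical lemmas are proved in the appendix.

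## 2 Model and Embedding

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Row $u$ of $M$ is $M_u$, and $M_S$ is the restriction to the rows in $S$.

### 2.1 Stochastic Blockmodel

Fix $K\ge2$, an invertible symmetric matrix $P\in(0,1)^{K\times K}$, and probabilities $\rho_1\ge\dots\ge\rho_K>0$ summing to one. The labels $\tau(u)$, $u\in[n]$, are independent with law $\rho$, and the blocks are $V_k=\tau^{-1}(k)$. Given $\tau$, the symmetric matrix $A$ has zero diagonal and independent Bernoulli$(P_{\tau(u)\tau(v)})$ entries above the diagonal.

### 2.2 Embedding and Clustering Criterion

The unscaled embedding $\tilde U\in\mathbb R^{n\times d}$ has as columns orthonormal eigenvectors for the $d$ eigenvalues of $A$ of largest modulus. Ties are broken arbitrarily. The estimate $\hat\tau_d$ is any assignment $\sigma:[n]\to[K]$ minimizing
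$$\min_{\psi_1,\dots,\psi_K\in\mathbb R^d}\sum_u|\tilde U_u-\psi_{\sigma(u)}|^2.\tag{1}$$
Let $\operatorname{err}(\sigma)$ be the number of nodes where $\sigma$ and $\tau$ differ, minimized over permutations of the labels.

Put $r=n-d$ and $N_r=I-\tilde U\tilde U^T$. If $\sigma$ has nonempty parts $S_1,\dots,S_k$, then (1) equals $d-k+\operatorname{cost}_r(\sigma)$, where
$$\operatorname{cost}_r(\sigma)=\sum_{l=1}^k\frac{|N_r1_{S_l}|^2}{|S_l|}.\tag{2}$$

## 3 Main Results

### 3.1 Notation

We condition on labels with $|V_k|/n\to\rho_k$, which holds almost surely. Let $B=A/\sqrt n=Q+W$, where $Q_{uv}=P_{\tau(u)\tau(v)}/\sqrt n$. Then $Q=Z\Xi Z^T$, where the columns of $Z$ are the normalized block indicators and all singular values of $\Xi$ have order $\sqrt n$. Put $\Pi=ZZ^T$. For symmetric $M$, let $N_r(M)$ be the projection on its $r$ eigenvectors with eigenvalues of smallest modulus.

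Positive constants $c,C$ may change from line to line. We set
$$\Lambda=\log\log n,\qquad \ell=\frac1{\Lambda\log n},\qquad w=(\log n)^{-1/10}.$$
An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Following Sussman et al., *almost always* means for all sufficiently large $n$, with probability one.

### 3.2 Main Theorem

**Theorem 1.** *Let*
$$\kappa_*=\max_{2\le k\le K}\frac{2(\rho_1+\dots+\rho_k)\log k}{k-1},$$
*and fix $0<\varepsilon<\kappa_*/2$.*

*(a) Almost always, every minimizer satisfies $\operatorname{err}(\hat\tau_d)=0$, simultaneously for all $d$ with*
$$K\le d\le n-(\kappa_*+\varepsilon)\,n/\log n.$$

*(b) There is $\gamma>0$ such that, with probability tending to one, every minimizer satisfies $\operatorname{err}(\hat\tau_d)\ge\gamma n$, simultaneously for all $d$ with*
$$n-(\kappa_*-\varepsilon)\,n/\log n\le d\le n-\varepsilon n/\log n.$$

For (a), we bound the probability that a fixed partition has small cost and take a union bound. Partitions very near $\tau$ are treated directly. For (b), we show that some partition unrelated to the largest blocks costs less than $\tau$. We begin with the spectral facts used in both parts.

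**Lemma 2.** *The following hold on an event $\mathcal G$ with negligible complement.*

1. *$\|W\|\le C$.*
2. *For intervals $J\subset[-C,C]$ of length at least $n^{-1/20}$, $1_J(B)_{uu}\le C|J|$. If also $J\subset[-c,c]$, then $1_J(B)_{uu}\ge c|J|$ and $Z^T1_J(B)Z\succeq (c|J|/n)I$.*
3. *For $0\le s\le c$, $\operatorname{tr}1_{[-s,s]}(B)=\nu_n(s)+O(n^{19/20})$, with $\nu_n$ deterministic and continuous.*
4. *For $r\le n-K$ and $u\ne v$, both $|(N_r)_{uv}|$ and $|(N_r1_{V_k})_u|$ are at most $n^{-1/20}$.*
5. *For all $x\in\mathbb R^n$ and $|S|\le w^2n$, $|x_S|^2\le C(w|x|^2+|Bx|^2/w)$.*

The next estimate has the same exponent as for a uniformly random subspace.

**Proposition 3.** *Fix $m\ge1$, $\kappa>0$, $0<a\le1/2$ and $0\le b\le a$. Let $X\in\mathbb R^{n\times m}$ be deterministic, with orthonormal columns, $Z^TX=0$, and entries bounded by $n^{-a+o(1)}$. If $r\sim\kappa n/\log n$ and $t\le n^{-b+o(1)}$, then*
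$$\mathbb P[\mathcal G,\ \|N_rX\|\le t]\le\exp(-m\kappa bn+o(n)).$$

*Proof.* Let $\mathcal B(C)$ consist of the symmetric $M$ with $\|M-Q\|\le C$ and at most $Cn\ell$ eigenvalues in each interval of length $\ell$. We prove the bound with $\{B\in\mathcal B(C)\}$ in place of $\mathcal G$, for every $C$.

If $M\in\mathcal B(C)$ and $\|M'-M\|=o(\ell)$, then $M'\in\mathcal B(3C)$ and
$$\|N_{r'}(M')X\|\le\|N_r(M)X\|+2\|M'-M\|/\ell\tag{3}$$
for a deterministic $r'=r-O(n\ell)\sim r$. Indeed, this reduction of $r$ leaves a gap $\ell/2$ between the discarded spectrum of $M'$ and the retained spectrum of $M$, so the Davis–Kahan theorem applies.

The case $b=0$ is trivial. We show that the case $b'$ implies the case $b$ whenever $b'<b\le(a+b')/2$. Iteration gives all $b<a$, and monotonicity then gives $b=a$.

*Step 1: adding a Gaussian perturbation.* Let $\zeta$ be an independent $n\times m$ standard Gaussian matrix, and set
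$$t'=n^{-b'}e^{-\sqrt{\log n}},\qquad Y=\frac{t'}{\sqrt n}(\zeta X^T+X\zeta^T).$$
Suppose $\max|\zeta_{uj}|\le\log n$. Then $\|Y\|_F\le Ct'\log n=o(\ell)$.

Write $p_e=\mathbb EA_e$. Choose a deterministic $q=n^{-a-b'+o(1)}$ large enough that $p_e+\sqrt nY_e/q\in[0,1]$ for all pairs $e$. Resample each $A_e$ with probability $q$, using this new parameter. Given $\zeta$, the resulting $A'$ has independent edges with means $p_e+\sqrt nY_e$.

Given $A$ and $\zeta$, the off-diagonal mean of $B'-B$ is $Y-qW$. By the matrix Bernstein inequality, if $B\in\mathcal B(C)$ then with conditional probability at least $3/4$,
$$\|B'-Y-B\|\le C\big(\sqrt{q\log n}+n^{-1/2}\log n\big)\le n^{-b+o(1)}.$$
Let $\mathcal F(A,\zeta)$ be the event that $\max|\zeta_{uj}|\le\log n$, $B-Y\in\mathcal B(3C)$ and $\|N_{r'}(B-Y)X\|\le t_1$. By (3), for a suitable $t_1=n^{-b+o(1)}$ the probability we seek is at most $2\mathbb P[\mathcal F(A',\zeta)]$.

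The likelihood ratio of $A'$ to $A$ has $k$th moment at most $\exp(C_kn\|Y\|_F^2)=e^{o(n)}$. Hölder's inequality gives, for every fixed $k$,
$$\mathbb P[\mathcal F(A',\zeta)]\le e^{o(n)}\,\mathbb P[\mathcal F(A,\zeta)]^{1-1/k}.$$
By (3) again, $\mathcal F(A,\zeta)$ forces $A$ into an event covered by the case $b'$. It remains to show, for each fixed $A$, that
$$\mathbb P_\zeta[\mathcal F(A,\zeta)]\le\exp(-m\kappa(b-b')n+o(n)).\tag{4}$$

*Step 2: using the perturbation.* Write $M=B-Y$ and $N=N_{r'}(M)$. The compression of $M$ to the orthogonal complement of $X$ does not depend on $\zeta$. Let $(\lambda_j,v_j)$ be its ordered eigenpairs. Then
$$(M-\lambda_j)v_j=Xz_j,\qquad z_j=X^TBv_j-\frac{t'}{\sqrt n}\zeta^Tv_j.$$
The $z_j$ are independent Gaussian vectors with covariance $(t'^2/n)I$.

Assume $\mathcal F(A,\zeta)$, and let $s$ be the largest modulus of a discarded eigenvalue of $M$. For $|\lambda|<s$ put $\Phi(\lambda)=X^T(I-N)(M-\lambda)^{-1}X$, with the inverse taken on the range of $I-N$. Since $X^Tv_j=0$, we have $\Phi(\lambda_j)z_j=-X^TNv_j$. Hence
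$$\sum_{|\lambda_j|<s}|\Phi(\lambda_j)z_j|^2\le mt_1^2.$$

For a unit vector $x$ in the span of $X$ we have $|(M-\lambda)x|\le C$. Cauchy–Schwarz gives
$$1-t_1^2\le|(I-N)x|^2\le C|(I-N)(M-\lambda)^{-1}x|.$$
Thus $\Phi'(\lambda)\succeq cI$, and each ordered eigenvalue of $\Phi$ increases at rate at least $c$. Outside $m$ intervals of length $\ell$, it follows that $\|\Phi(\lambda)^{-1}\|\le C/\ell$.

Let $\mathcal J$ index the $\lambda_j\in(-s,s)$ outside those intervals. By interlacing, $|\mathcal J|\ge r-O(n\ell)$. There are at most $n^{2m+2}$ possibilities for $\mathcal J$, and $\sum_{\mathcal J}|z_j|^2\le Ct_1^2/\ell^2$. For fixed $\mathcal J$, the last inequality has probability at most
$$\left(\frac{Ct_1\sqrt n}{\ell t'\sqrt{|\mathcal J|}}\right)^{m|\mathcal J|}.$$
This proves (4). ∎

Given two partitions of the same set, their *overlap graph* joins a part of the first to a part of the second when the two share at least $n/\log n$ nodes.

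**Lemma 4.** *Fix a partition into $k$ parts of sizes $(p_i+o(1))n$, where $p_1\ge\dots\ge p_k>0$. The number of partitions into $k$ parts whose overlap graph with it has $k-j$ components and no isolated vertex is at most*
$$\exp\big(n(p_1+\dots+p_{j+1})\log(j+1)+o(n)\big).$$

From now on, let $m+1$ be a value of $k$ attaining $\kappa_*$, and let $V_0=V_1\cup\dots\cup V_{m+1}$. A coloring of $V_0$ with $m+1$ colors is *balanced* if, within each block, the color counts differ by at most one.

Let $J$ be the indicator matrix of such a coloring, with $1/(m+1)$ subtracted from each entry in the rows $V_0$, and with zero rows elsewhere. Then $\|\Pi J\|=O(n^{-1/2})$, and $(I-\Pi)J$ has $m$ nonzero singular values, all of order $\sqrt n$. Fix a basis $X\in\mathbb R^{n\times m}$ of its column space with $X^TX=nI$. The entries of $X$ are bounded. Let $\mathcal X$ be the family of these matrices, indexed by the balanced colorings.

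**Proposition 5.** *Let $0<\kappa<\kappa_*$ and $r=\lfloor\kappa n/\log n\rfloor$. With probability tending to one, some $X\in\mathcal X$ satisfies $\|N_rX\|_F^2\le C/(\Lambda\log n)$.*

*Proof of Theorem 1.* Work on $\mathcal G$. For $r\le n-K$, Weyl's inequality gives $\|N_rB\|\le\|W\|$. Therefore
$$\|N_rZ\|=\|N_r(B-W)Z\Xi^{-1}\|\le Cn^{-1/2},\qquad\operatorname{cost}_r(\tau)\le C/n.\tag{5}$$
Let $r_0=\lceil\kappa n/\log n\rceil$, with $\kappa=\kappa_*+\varepsilon$ for (a) and $\kappa=\varepsilon$ for (b). Let $\sigma$ be a minimizer for some $r\in[r_0,n-K]$. By (2) and (5), it has $K$ nonempty parts, and each part $S$ satisfies
$$|N_{r_0}1_S|^2\le C|S|/n.\tag{6}$$

*Step 1: intermediate distances.* Suppose that $S$ differs from the nearest union of blocks in $h\ge n^{1/40}$ nodes. Then $x=(I-\Pi)1_S$ has bounded entries and $|x|^2\ge h/2$. By (5), the bound (6) forces $|N_{r_0}x|\le C$. Proposition 3 with $a=b=1/80$ bounds the probability of this by $\exp(-\kappa n/80+o(n))$.

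For small $\gamma>0$ we can sum over all sets with $h\le\gamma n$. Thus, outside a negligible event, every set satisfying (6) has $h<n^{1/40}$ or $h>\gamma n$.

*Step 2: small distances.* By parts 2 and 4 of Lemma 2, any $x\in\{0,\pm1\}^n$ with $O(n^{1/40})$ nonzero entries satisfies
$$|N_rx|^2\ge\frac{c|x|^2}{\log n},\qquad |x^TN_r1_{V_k}|\le n^{-1/20}|x|^2\qquad(r_0\le r\le n-K).$$
The first bound, (6) and Step 1 show that all parts of $\sigma$ have more than $\gamma n$ nodes.

Suppose $0<h=\operatorname{err}(\sigma)<\gamma n$. By Step 1, $h\le Kn^{1/40}$. Expanding (2) around $\tau$ then gives
$$\operatorname{cost}_r(\sigma)-\operatorname{cost}_r(\tau)\ge\frac{ch}{n\log n}-\frac{Ch}{n^2}>0,$$
where the last term accounts for the change in part sizes. This contradicts minimality. So $\operatorname{err}(\sigma)=0$ or $\operatorname{err}(\sigma)\ge\gamma n$.

*Step 3: proof of (a).* The overlap graph of $\tau$ and $\sigma$ has no isolated vertex. Let it have $K-j$ components. If $j=0$, then $\operatorname{err}(\sigma)=O(n/\log n)$, and Step 2 finishes the proof.

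Suppose $j\ge1$. Consider the $j$-dimensional space of $\alpha\in\mathbb R^K$ summing to zero over the parts in each component, and put $x=(I-\Pi)\sum_l\alpha_l1_{S_l}$. A nonzero such $\alpha$ is not constant on all components. Consequently
$$|x|^2\ge c|\alpha|^2n/\log n,\qquad\max_u|x_u|\le2|\alpha|,\qquad|N_{r_0}x|\le C|\alpha|.$$
For a fixed partition, Proposition 3 with $a=b=1/2$ gives this event probability at most $\exp(-j\kappa n/2+o(n))$. By Lemma 4 there are at most $\exp(j\kappa_*n/2+o(n))$ such partitions. The union bound and the Borel–Cantelli lemma prove (a).

*Step 4: proof of (b).* Take $X$ from Proposition 5 with parameter $\kappa_*-\varepsilon$. Let $\sigma'$ consist of its color classes and the blocks outside $V_0$. Let $\Pi_0$ project on the indicators of $V_0$ and those outside blocks. For every $r$ in the range of (b),
$$\operatorname{cost}_r(\sigma')\le\|N_r\Pi_0\|_F^2+\frac{C}{\Lambda n\log n},\qquad
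\operatorname{cost}_r(\tau)\ge\|N_r\Pi_0\|_F^2+\frac c{n\log n}.$$
The second bound uses part 2 of Lemma 2. Thus $\tau$ is not a minimizer, and Step 2 gives (b). ∎

**Corollary 6.** *Let $d_n$ be the least $d\ge K$ at which some minimizer mis-assigns a node. Then $(n-d_n)\log n/n\to\kappa_*$ in probability. For two blocks $\kappa_*=2\log2$, and for $K$ equal blocks $\kappa_*=2\log K/(K-1)$.*

## 4 Spurious Partitions

We prove Proposition 5 by placing a Gibbs measure on $\mathcal X$ and following its free energy as the penalty on $N_rX$ grows. Integration by parts with several independent samples is a standard device for spin glasses (Talagrand, 2011). Here we apply a discrete version along rotations of $B$.

### 4.1 Gibbs Measure

Choose $s$ with $\nu_n(s)=r+n\ell$. It has order $1/\log n$, and on $\mathcal G$ the interval $[-s,s]$ contains between $r$ and $r+2n\ell$ eigenvalues.

Let $\theta$ be the odd function that vanishes on $[0,s]$ and whose second derivative on $[0,\infty)$ is a fixed smooth probability density rescaled to $[s,s+\ell]$. Then $0\le\theta'\le1$ and $|\theta(\lambda)|\ge|\lambda|-s-\ell$. Set
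$$\delta=\Lambda^{-7},\qquad\beta_0=(\log n/\Lambda)^2,\qquad\beta_1=n/\log^4n,\qquad\beta_2=n\Lambda^3.$$
For $\beta\in[\beta_0,\beta_2]$ define
$$g=\big(\beta^{-1}I+\delta^{-2}\theta(B)^2\big)^{-1},\qquad\xi=gX,\qquad y=\theta(B)\xi/\delta,$$
$$\mathcal E=\|\xi\|_F^2/\beta,\qquad H=\operatorname{tr}X^TgX=\mathcal E+\|y\|_F^2,\qquad T=\frac1w\sum_u(|(BX)_u|-\Lambda)_+^2.$$

Let $\mathcal H=H/2+T$, and let $F_\beta=\log\sum e^{-\mathcal H(X)}$, where the sum is over $\mathcal X\cup\{0\}$. The extra state ensures $F_\beta\ge0$. Brackets $\langle\cdot\rangle$ average over independent samples $X,X',X''$ from $\mu(X)=e^{-\mathcal H(X)-F_\beta}$. Differentiation gives
$$dF_\beta/d\log\beta=-\langle\mathcal E\rangle/2.\tag{7}$$
We will compare $F_\beta$ with
$$\varphi(\beta)=\frac m2(\kappa_*n-r\log\beta),$$
which is at least $cn$ throughout $[\beta_0,\beta_2]$.

For every $A$, the states with $\mathcal H>Cn$ have Gibbs measure at most $e^{-n}$. All quantities averaged below are polynomially bounded, so we may discard these states, and the complement of $\mathcal G$, inside expectations. What remains satisfies
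$$\begin{gathered}\beta\|N_rX\|_F^2\le\mathcal E\le Cn,\qquad\|B\xi\|_F\le2s\|\xi\|_F+C\sqrt n,\\ \operatorname{tr}g\le(1+o(1))\beta r,\qquad g_{uu}+\|BgB\|\le C\beta/\log n.\end{gathered}\tag{8}$$
For $\operatorname{tr}g$ and $g_{uu}$, split the spectrum at $|\lambda|=s+2\ell$. By Lemma 2 the outer part contributes $O(\delta^2/\ell)=o(\beta/\log n)$ to each $g_{uu}$.

We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and put $r_\beta=r+n\beta^{-1/2}\log n$. Note that $n\lesssim\beta r/\log n$.

**Lemma 7.** *On $\mathcal G$, $F_{\beta_0}\ge\varphi(\beta_0)-o(n)$.*

**Lemma 8.** *There is $C_1$ such that, for small $\epsilon>0$, the event*
$$F_\beta\ge\varphi(\beta)-4\epsilon n\quad\text{and}\quad\|X'^TX/n\|_F^2>C_1\epsilon$$
*is negligible, uniformly in $\beta$ and in $\epsilon$ bounded away from zero.*

*Proof.* Suppose the overlap graph of two balanced colorings has $m+1-j$ components. As in Step 3 above, the columns of $X$ and $X'$ span an orthonormal frame of size $m+j$ with entries $n^{-1/2+o(1)}$. To obtain it, use coefficients summing to zero for the first coloring, and summing to zero on each component for the second.

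If $H(X),H(X')\le Cn$, the image of this frame under $N_r$ has norm at most $\beta^{-1/2}n^{o(1)}$. By Proposition 3, this occurs on $\mathcal G$ with probability at most $\beta^{-(m+j)r/2}e^{o(n)}$.

By Lemma 4 and the monotonicity of $k\log k/(k-1)$, there are at most $\exp((m+j)\kappa_*n/2+o(n))$ such pairs. The expected number with $H(X),H(X')\le Cn$ is therefore at most $\exp((1+j/m)\varphi+o(n))$.

For $j<m$ and small $\epsilon$, this is at most $e^{2\varphi-10\epsilon n}$. For $j=m$, Hoeffding's inequality gives the same bound for pairs with $\|X'^TX/n\|_F^2>C_1\epsilon$, if $C_1$ is large. When $F_\beta\ge\varphi-4\epsilon n$, each pair has Gibbs weight at most $e^{-2\varphi+8\epsilon n}$. ∎

For $e=\{u,v\}$ let $E_e$ be the symmetric matrix with $n^{-1/2}$ in positions $uv$ and $vu$ and zeros elsewhere. We allow $u=v$. Let $\partial_e$ differentiate in $B$ in the direction $E_e$. For $u\ne v$, let $\Delta_e$ be the value at $A_e=1$ minus the value at $A_e=0$. A star marks a quantity evaluated after flipping $A_e$.

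**Lemma 9.** *There are polynomially bounded $D_e=D_e(A,X)\ge0$ such that*
$$\begin{gathered}|\partial_eH|+|\Delta_eT|\le D_e,\qquad|\Delta_eH-\partial_eH|\le D_e^2,\\ \|g^{-1/2}\partial_e\xi\|_F\le D_e,\qquad\|g^{-1/2}(\Delta_e\xi-\partial_e\xi)\|_F\le D_e\min(1,D_e+n^{-1/4}),\end{gathered}$$
*with the terms involving $\Delta_e$ omitted on the diagonal. On $\mathcal G$, if $\mathcal H\le Cn$, then*
$$\sum_eD_e^2\lesssim\beta(\mathcal E+r_\beta),\qquad\sum_e(\Delta_eT)^2\le Cn/w^2.$$
*Finally, $|\Delta_eF_{\beta_1}|=o(r)$ uniformly over all graphs.*

### 4.2 Energy Bound

**Proposition 10.** *Let $\epsilon$ be as in Lemma 8 and let $\beta_0\le\beta'\le\beta\le\beta_2$. Let $\psi\ge0$ be a function of $(F_\beta/r,F_{\beta'}/r)$ with supremum and Lipschitz constant $O(1)$. Suppose that wherever $\psi\ne0$,*

- *$F_\beta\ge\varphi(\beta)-4\epsilon n$, and*
- *$\beta\mathcal E\lesssim n^2/\log n$ outside a set of negligible Gibbs measure.*

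*Let $\mathcal A$ be an event containing each graph with $\psi\ne0$, and each single flip of such a graph with $F_\beta^*\ge F_\beta-1$. Put $\mathcal M=r_\beta+\mathbb E[1_{\mathcal A}\langle\mathcal E\rangle]$. Then for large $n$,*
$$\mathbb E[\psi\langle\mathcal E\rangle]\le(1+C_2\epsilon)\,mr\,\mathbb E\psi+(\log n)^{-1/30}\mathcal M,$$
*where $C_2$ does not depend on $\epsilon$.*

*Proof. Step 1: a rotation.* For samples $X,X'$ put
$$R=X'^TX/n,\qquad U=X+X'R,\qquad\Omega=U\xi^T-\xi U^T,\qquad Y=[\Omega,B].$$
The zero state has negligible weight where $\psi\neq0$. Let $\partial_Y$ differentiate in the direction $Y$. Since $\partial_Yg=[\Omega,g]$,
$$\tfrac12\partial_YH(X'')=\operatorname{tr}(X''^TU\xi^T\xi'')-\operatorname{tr}(X''^T\xi\,U^T\xi'').$$
The last trace is $O(n^2)$, because each sample has $H\le Cn$.

We have $X^TU=n(I+R^TR)$ and $X'^TU=2X'^TX$. In the following combination the terms linear in the overlaps cancel, since $X'$ and $X''$ have the same law:
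$$\begin{aligned}\mathcal S&:=\big\langle\tfrac12\partial_YH(X)+\tfrac12\partial_YH(X')-\partial_YH(X'')\big\rangle\\&=\big\langle n\operatorname{tr}((I+R^TR)\xi^T\xi)-2\operatorname{tr}(X''^TX'R\,\xi^T\xi'')\big\rangle+O(n^2).\end{aligned}$$
This cancellation is the reason for the choice of $U$. By Lemma 8,
$$\mathbb E[\psi\mathcal S]\ge(1-2C_1\epsilon)\,n\beta\,\mathbb E[\psi\langle\mathcal E\rangle]-O(n^2).$$

Next we compute $\operatorname{div}Y=\sqrt n\sum_{u\le v}\partial_{uv}Y_{uv}$. It is the trace of the differential of $B\mapsto Y$, so we may work in an eigenbasis of $B$. The map $E\mapsto[\Omega,E]$ has trace zero. With $\Gamma=UX^T$, the remaining part gives
$$\operatorname{div}Y=\sum_{i<j}(g_{jj}-g_{ii})(\Gamma_{ii}-\Gamma_{jj})=\operatorname{tr}g\operatorname{tr}\Gamma-n\operatorname{tr}(g\Gamma).$$
Here $\operatorname{tr}\Gamma=n(m+\|R\|_F^2)$ and $\operatorname{tr}(g\Gamma)=O(n)$. By (8) and Lemma 8,
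$$\mathbb E[\psi\langle\operatorname{div}Y\rangle]\le(m+C_1\epsilon+o(1))\,n\beta r\,\mathbb E\psi+O(n^2).$$
It therefore suffices to prove
$$\big|\mathbb E[\psi(\mathcal S-\langle\operatorname{div}Y\rangle)]\big|\lesssim\sqrt w\,n\beta\mathcal M.\tag{9}$$

*Step 2: summation by parts.* Fix an off-diagonal $e$ and write $p=p_e$. Let $\pi^0,\pi^1$ be the values of $\pi=\mu(X)\mu(X')$ at $A_e=0,1$. Set
$$L_e=\frac{\pi^1-\pi^0}{p\pi^1+(1-p)\pi^0},\qquad q_e=(1+(1-p)L_e)(1-pL_e).$$
Both are bounded. Averaging over $A_e$ verifies, for every $f(A,X,X')$, the identity
$$\mathbb E\Big\langle\frac{A_e-p}{p(1-p)}f\Big\rangle=\mathbb E\langle L_ef+q_e\Delta_ef\rangle.\tag{10}$$
Take $f=\sqrt n\,\psi Y_e$ and sum over $e$. Use $\Delta_e(\psi Y_e)=\psi\Delta_eY_e+Y_e^*\Delta_e\psi$.

The matrix $Y$ has bounded rank, and (8) gives $\|Y\|_F^2\lesssim n\beta(\mathcal E+r)$. The matrix with off-diagonal entries $(A_e-p_e)/(p_e(1-p_e))$ has norm $O(\sqrt n)$. So the left side of (10) contributes at most $Cn\,\mathbb E[\psi\langle\|Y\|_F\rangle]\lesssim n\beta\mathcal M/\sqrt{\log n}$.

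For the term with $\Delta_e\psi$, put $\bar D_e=\langle D_e^2\rangle^{1/2}$. Jensen's inequality gives
$$F_\beta^*\ge F_\beta-\bar D_e-\bar D_e^2.\tag{11}$$
Apply this at both values of $A_e$, and at both $\beta$ and $\beta'$. Since $\min(1,(x+x^2)/r)^2\le Cx^2/r$, Lemma 9 yields $\mathbb E\sum_e(\Delta_e\psi)^2\lesssim\beta n/r$.

Also $q_e\pi^1\le C\pi^0$ and $q_e\pi^0\le C\pi^1$. Hence
$$\mathbb E\langle q_e|Y_e^*\Delta_e\psi|\rangle\le C\,\mathbb E\langle|Y_e\Delta_e\psi|\rangle.$$
By Cauchy–Schwarz and $\|Y\|_F\le Cn\sqrt\beta$, these terms contribute $\lesssim n^{3/2}\beta\sqrt{\log n}$. Thus
$$\Big|\sqrt n\,\mathbb E\Big[\psi\Big\langle\sum_{u<v}(L_eY_e+q_e\Delta_eY_e)\Big\rangle\Big]\Big|\lesssim\sqrt w\,n\beta\mathcal M.\tag{12}$$

*Step 3: linearization.* Define
$$\tilde D_e=D_e(X)+D_e(X')+\bar D_e+\bar D_e^*\,1\{F_\beta^*\ge F_\beta-1\},$$
omitting the last term on the diagonal. One flip changes the probability of a graph by a bounded factor. The definition of $\mathcal A$ therefore gives
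$$\mathbb E[\psi\langle|\tilde D|^2\rangle]\lesssim\beta\mathcal M,\qquad\text{where }|\tilde D|^2=\sum_e\tilde D_e^2.\tag{13}$$

Let $h_e=\partial_eH/2+\Delta_eT$ and $\hat L_e=2\langle h_e\rangle-h_e(X)-h_e(X')$. We claim that
$$|L_e-\hat L_e|\le C\tilde D_e\min(1,\tilde D_e).\tag{14}$$
As $L_e$ is bounded and $|\hat L_e|\le C\tilde D_e$, we may assume that $\tilde D_e$ is below a small constant. By (11), $\bar D_e^*$ is then included in $\tilde D_e$.

Let $a=\mathcal H^*-\mathcal H$. Where $|a|>1$, both $D_e$ and $D_e^*$ exceed $1/2$. Hence $\mu^*(|a|>1)\le4\bar D_e^{*2}$, and
$$e^{F_\beta^*-F_\beta}\mu^*(|a|\le1)=\langle e^{-a}1_{|a|\le1}\rangle=1-\langle a\rangle+O(\bar D_e^2).$$
It follows that $\Delta_eF_\beta=-\langle h_e\rangle+O(\tilde D_e^2)$. So $\Delta_e\log\pi=\hat L_e+O(\tilde D_e^2)$, which gives (14).

Since $\Omega$ has zero diagonal, $[\Omega,E_e]_e=0$. Thus $\Delta_eY_e=[\Delta_e\Omega,B]_e$, and likewise for $\partial_e$. Put
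$$\hat Y_{uv}=|Y_{uv}|+\sqrt{\beta/\log n}\,\big(1+|(BU)_u|+|(BU)_v|\big).$$
By (8), for every $\zeta\in\mathbb R^{n\times m}$,
$$\big|[U\zeta^T-\zeta U^T,B]_e\big|\le C\hat Y_e\|g^{-1/2}\zeta\|_F.$$
Also $|q_e-1|\le C\min(1,\tilde D_e)$.

In (12), replace $L_e$ by $\hat L_e$ and $q_e\Delta_eY_e$ by $\partial_eY_e$. Drop the terms with $\Delta_eT$, which by Cauchy–Schwarz contribute $\lesssim n\beta\mathcal M/(w\sqrt{\log n})$. Add the diagonal derivative terms. The result is $\mathbb E[\psi(\langle\operatorname{div}Y\rangle-\mathcal S)]$.

By (14) and Lemma 9, the replacements and the diagonal cost at most $C\sqrt n\,\mathbb E[\psi\langle\mathcal R\rangle]$, where
$$\mathcal R=\big(w\|\hat Y\|_F+\|\hat Y1_{\mathfrak B}\|_F\big)|\tilde D|.$$
Here $\mathfrak B$ consists of the diagonal and the positions with $\tilde D_e>w$.

*Step 4: the exceptional positions.* We have $\|\hat Y\|_F^2\lesssim n\beta(\mathcal E+r)$.

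Suppose first that $|\tilde D|\le w^3n/2$. Then $|\mathfrak B|\le w^4n^2$, so at most $w^2n$ rows contain more than $w^2n$ positions of $\mathfrak B$. For any vectors $x,z$, this gives
$$\sum_{(u,v)\in\mathfrak B}x_u^2z_v^2\le|z|^2\max_{|S|\le w^2n}|x_S|^2+|x|^2\max_{|S|\le w^2n}|z_S|^2.$$
For such $S$, part 5 of Lemma 2 and (8) give $\|\xi_S\|_F^2\lesssim w\beta(\mathcal E+r)$. The bounds $T(X),T(X')\le Cn$ give $\|(BU)_S\|_F^2\lesssim wn$.

Now $Y$ is $U(B\xi)^T-\xi(BU)^T$ plus its transpose, and $\|U(B\xi)^T\|_F^2\lesssim wn\beta(\mathcal E+r)$ by (8). Applying the last display to the other terms of $\hat Y$ gives $\|\hat Y1_{\mathfrak B}\|_F^2\lesssim wn\beta(\mathcal E+r)$. Hence
$$\mathcal R\lesssim\sqrt{wn}\,\big(\beta(\mathcal E+r)+|\tilde D|^2\big).\tag{15}$$

Suppose instead that $|\tilde D|>w^3n/2$. The hypothesis on $\beta\mathcal E$ gives $\|\hat Y\|_F\lesssim w^5n^{3/2}$. Then $\mathcal R\lesssim w^2\sqrt n\,|\tilde D|^2$, so (15) holds again. Combining (13) and (15) proves (9). ∎

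### 4.3 Proof of Proposition 5

Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

*From $\beta_0$ to $\beta_1$.* For small $\epsilon_0>0$ put
$$\epsilon(\beta)=\epsilon_0\,\beta^{C_2m\kappa/\log n},\qquad x_\beta=\frac{\varphi(\beta)-F_\beta}{\epsilon(\beta)n}.$$
Then $\epsilon_0\le\epsilon(\beta)\le C\epsilon_0$. By (7),
$$\frac{dx_\beta}{d\log\beta}=\frac{\langle\mathcal E\rangle-mr}{2\epsilon(\beta)n}-\frac{C_2m\kappa}{\log n}\,x_\beta.$$
Apply Proposition 10 with $\psi=\Psi'(x_\beta)$ and $\mathcal A$ the whole sample space. Its second hypothesis holds because $\beta\le\beta_1$. Since $x_\beta\ge1$ where $\psi\ne0$,
$$\frac{d}{d\log\beta}\mathbb E\Psi(x_\beta)\le\frac{(\log n)^{-1/30}}{\epsilon_0n}\big(r_\beta+\mathbb E\langle\mathcal E\rangle\big).$$
We have $\int r_\beta\,d\log\beta=O(n\Lambda)$, and $\int\langle\mathcal E\rangle\,d\log\beta\le2F_{\beta_0}=O(n)$. So the right side integrates to $o(1)$. By Lemma 7, $\mathbb E\Psi(x_{\beta_1})\to0$. As $\epsilon_0$ is arbitrary,
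$$\mathbb P[F_{\beta_1}\ge\varphi(\beta_1)-\epsilon n]\to1\quad\text{for every }\epsilon>0.\tag{16}$$

*From $\beta_1$ to $\beta_2$.* Let $G_\beta=F_{\beta_1}-F_\beta$ and $\omega=r\Lambda^2$. At parameter $\beta$,
$$\langle e^{(H_\beta-H_{\beta_1})/2}\rangle=e^{G_\beta},\qquad\mathcal E\le2(H_\beta-H_{\beta/2}).$$
The inequality follows from $g_\beta-g_{\beta/2}=g_\beta g_{\beta/2}/\beta\succeq g_\beta^2/(2\beta)$. By Markov's inequality,
$$\beta\ge2\beta_1,\ G_\beta\le2\omega\quad\Longrightarrow\quad\mu(\mathcal E>12\omega)\le e^{-\omega}.\tag{17}$$

Fix a small $\epsilon$ and put
$$\chi=1-\Psi\Big(\frac{\varphi(\beta_1)-F_{\beta_1}}{\epsilon n}\Big),\qquad\psi=\chi\,\Psi'(G_\beta/\omega).$$
The first hypothesis of Proposition 10 holds because $\omega=o(n)$. The second follows from (17), or from (8) when $\beta<2\beta_1$. By the last assertion of Lemma 9, we may take $\mathcal A=\{G_\beta\le3\omega\}$.

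Since $G_\beta$ increases from zero, $\int1_{\mathcal A}\langle\mathcal E\rangle\,d\log\beta\le6\omega$. Also $\log(\beta_2/\beta_1)=O(\Lambda)$. Integration gives
$$\mathbb E[\chi\,\Psi(G_{\beta_2}/\omega)]\le Cr\Lambda/\omega+o(1)=o(1).$$

Together with (16), this shows that with probability tending to one, $G_{\beta_2}\le2\omega$ and $F_{\beta_2}\ge cn$. The zero state then has weight at most $e^{-cn}$. By (17), some $X\in\mathcal X$ has $\mathcal E\le12\omega$. By (8),
$$\|N_rX\|_F^2\le\frac{12\omega}{\beta_2}\le\frac{C}{\Lambda\log n}.\qquad∎$$

## 5 Discussion

Near the threshold, the $K$ signal eigenvectors carry about a fraction $K/n$ of the squared norm of the embedding, yet the criterion still assigns every node correctly. Within our assumptions, the edge probabilities play no part in the constant. It is set by the group of blocks that can be repartitioned in the most ways per constrained direction.

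Theorem 1 concerns global minimizers of (1). It does not say that an iterative $K$-means algorithm finds them in high dimension. Part (b) locates the breakdown, but does not cover $n-d=o(n/\log n)$. Full rank is used in (5), and we make no claim for singular $P$ or for sparse graphs.

For directed graphs, Sussman et al. concatenate left and right singular vectors. Each discarded singular value then imposes two constraints. We conjecture that the threshold constant is $\kappa_*/2$ in that setting.

## Appendix A: Proofs of Technical Lemmas

**Proof of Lemma 2.** Let $S_{kl}=P_{kl}(1-P_{kl})|V_l|/n$. For $\operatorname{Im}z>0$, the system
$$-1/m_k=z+\sum_lS_{kl}m_l$$
has a unique solution with all $\operatorname{Im}m_k>0$, and this solution is uniformly bounded (Ajanki et al., 2019, Theorems 2.1 and 6.1). The equation then gives $|m_k|\ge c$ for bounded $z$.

At $z=0$ there is a solution $iv$ with $v>0$, by symmetric matrix scaling. Its Jacobian is invertible, because the positive matrix $\operatorname{diag}(v)^2S$ has Perron eigenvalue $1$ and so does not have eigenvalue $-1$. By the implicit function theorem, $\operatorname{Im}m_k\ge c$ near zero.

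Add independent loops, so that $W$ is a Wigner-type matrix. Ajanki et al. (2017, Corollary 1.10 and Theorem 1.13) show that $\|W\|\le C$, and that for deterministic unit vectors $a,b$ and fixed $\epsilon>0$,
$$a^T(W-z)^{-1}b=\sum_um_{\tau(u)}a_ub_u+O\big(n^{\epsilon}(n\operatorname{Im}z)^{-1/2}\big),$$
outside negligible events. We use this at $\operatorname{Im}z=\eta=n^{-1/10}$, on a fine net of bounded real parts. Removing the loops changes the resolvent by at most $n^{-1/2}\eta^{-2}$. So the estimate holds for our $W$ with error $O(n^{-1/4})$, and part 1 holds.

Put $G=(W-z)^{-1}$ and
$$M=(\Xi^{-1}+Z^TGZ)^{-1}=\operatorname{diag}(1/m_k)+O(n^{-1/4}).$$
For $R=(B-z)^{-1}$, the Woodbury identity gives
$$R=G-GZMZ^TG,\qquad RZ\Xi=GZM,\qquad\Xi Z^TRZ\Xi=\Xi-M.$$
Let $a,b$ range over the coordinate vectors and the columns of $Z\Xi$. Then
$$\operatorname{Im}a^TRb=1_{a=b}\,f_a(\operatorname{Re}z)+O(n^{-1/4}),$$
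where $f_a$ is deterministic, bounded, and at least $c$ near zero.

In particular, the spectral measure of each $a$ gives mass $O(\eta)$ to bounded intervals of length $\eta$. The $K$ outlying eigenvalues have modulus of order $\sqrt n$ and carry mass $O(n)$, so they contribute $O(\eta)$ to the imaginary part. Integrating the Poisson kernel over a bounded interval $J$ gives
$$a^T1_J(B)b=\frac{1_{a=b}}\pi\int_Jf_a+O(\eta\log n).$$
Parts 2–4 follow. Ties at an endpoint change the left side by $O(\eta)$.

For part 5, fix $S$ and condition on the principal submatrix $B'$ on $S^c$. Take the span of its eigenvectors with eigenvalues in $[-w,w]$, and intersect it with the orthogonal complement of the restricted block indicators. Let $\Pi'$ project on this space. By part 2 and interlacing, we may assume its dimension $k$ is at least $cwn$.

For a fixed unit vector $a$, the coordinates of $\sqrt n\,W_{S^c,S}\,a$ are independent, centered and subgaussian, with variances of order one. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013),
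$$ck/n\le|\Pi'W_{S^c,S}\,a|^2\le Ck/n$$
except with probability $2e^{-cwn}$. A net over $a$ and a union over $S$ cost only $\exp(Cw^2n\log(1/w))$. Thus $\Pi'W_{S^c,S}$ has least singular value at least $c\sqrt w$ for all $S$. Part 5 follows from
$$\Pi'(Bx)_{S^c}=\Pi'B'x_{S^c}+\Pi'W_{S^c,S}\,x_S,\qquad\|\Pi'B'\|\le w.\qquad∎$$

**Proof of Lemma 4.** Fix the overlap graph. The nodes in intersections smaller than $n/\log n$ can be assigned in $e^{o(n)}$ ways. This settles $j=0$. In general, let $k_i$ be the number of new parts in the component of old part $i$. The count is at most $\exp(n\sum_ip_i\log k_i+o(n))$.

Let $b_1\ge\dots\ge b_q\ge2$ count the new parts in the components that have more than one. Then $\sum_l(b_l-1)=j$. Every component contains an old part, so these $q$ components contain at most $j+q$ old parts. Hence
$$\begin{aligned}\sum_i\log k_i&\le(j+1)\log b_1+\sum_{l\ge2}\log b_l\\&\le(j+1)\log b_1+(j+1-b_1)\le(j+1)\log(j+1).\end{aligned}$$
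Each $\log k_i$ is at most $\log(j+1)$. The weighted sum is therefore at most $(p_1+\dots+p_{j+1})\log(j+1)$. ∎

**Proof of Lemma 7.** We modify a uniform coloring in $o(n)$ places to obtain a balanced one with $\mathcal H=o(n)$ at $\beta_0$.

We use Theorem 1.3 of Bansal et al. (2018): for vectors $v_i$ of norm at most one, there are random signs $x_i$ such that $\mathbb Ee^{a^T\sum x_iv_i}\le e^{20|a|^2}$ for all $a$. The removal of high-leverage rows below is in the spirit of Cohen et al. (2015), and the dyadic rounding follows Lovász et al. (1986).

*A fractional coloring.* Let $O$ be an orthonormal basis for the span of $Z$ and the eigenvectors with $|\lambda|\le\Lambda^{-6}$. It has at most $Cn\Lambda^{-6}$ columns. Put $\eta=\log^{-10}n$, and for $S\subset V_0$ let
$$\Pi_S=O_S(O_S^TO_S+\eta I)^{-1}O_S^T,$$
extended by zeros outside $S$.

Starting from $S=V_0$, repeatedly delete a node with $(\Pi_S)_{uu}>\Lambda^{-4}$. Each deletion multiplies $\det(O_S^TO_S+\eta I)$ by at most $1-\Lambda^{-4}$. So there are at most $Cn\Lambda^{-2}\log(2/\eta)=o(n)$ deletions. At the end, the rows of $\Pi_S$ have norm at most $\Lambda^{-2}$.

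Let $J^0$ be the centered indicator matrix of a uniform coloring of $S$, and put
$$J^1=(1-1/\Lambda)(I-\Pi_S)J^0.$$
Then $\|O^TJ^1\|_F^2\le\eta n$, so
$$\|g^{1/2}J^1\|_F^2\le\beta_0\eta n+C\delta^2\Lambda^{12}n=o(n).$$
By Hoeffding's inequality, each row of $J^1$ leaves the centered probability simplex with probability at most $e^{-c\Lambda^2}$. Replace such rows by zero. Then move each row in $V_0$ to a nearest point whose simplex coordinates are multiples of $2^{-n}$. These changes have expected squared norm at most $ne^{-c\Lambda^2}$.

*Rounding.* Let $M=I+\Lambda^{-1}(|B|+sI)^{-1}$. Its diagonal is bounded, by Lemma 2. A point of the simplex grid of mesh $2^{-j}$ is the midpoint of two points of the next coarser grid, at displacements $\pm2^{-j}a_u$ with $a_u\in\{0,\pm1\}^{m+1}$.

For $j=n,\dots,1$, choose the signs by the quoted theorem, applied to the vectors $M^{1/2}e_u\otimes a_u$ after division by a constant. This produces a coloring of $V_0$. The total displacement $\Gamma$ is centered, and $M^{1/2}\Gamma$ is subgaussian with bounded parameter, since the steps shrink geometrically. Therefore $\mathbb E\|\Pi\Gamma\|_F^2\le C$, and
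$$\mathbb E\|g^{1/2}\Gamma\|_F^2\le C\operatorname{tr}(gM^{-1})\le C\Lambda n(\beta_0s^2+\delta^2\Lambda)=o(n).$$

Since $\|\Pi J^1\|_F^2\le\eta n$, we can balance the coloring by recoloring $O(n\sqrt\eta)$ nodes on average. Its final matrix is $J^1+\Gamma+J'$, with $\mathbb E\|J'\|_F^2\le Cn/\log^5n$. Thus $\mathbb EH=o(n)$.

Also $B(I-\Pi)=W(I-\Pi)$ has bounded norm, so the entries of $B(I-\Pi)(J^1+\Gamma)$ are uniformly subgaussian. Hence
$$\mathbb ET\le Cw^{-1}n\,(e^{-c\Lambda^2}+\log^{-5}n)=o(n).$$

*Counting.* The rounding preserves means, so on average only $o(n)$ nodes change their original color. By Markov's inequality, at least half of the $(m+1)^{|S|}$ initial colorings are within Hamming distance $o(n)$ of a balanced coloring with $\mathcal H=o(n)$. There are therefore at least
$$(m+1)^{|V_0|}e^{-o(n)}=e^{m\kappa_*n/2-o(n)}$$
such balanced colorings. ∎

**Proof of Lemma 9.** Write $\theta$ for $\theta(B)$ and $\Theta=\theta^*-\theta=\Theta_1+\Theta_2$, where $\Theta_1=\pm\partial_e\theta$ is the linear part. On the diagonal, put $\Theta_1=\partial_e\theta$ and $\Theta_2=0$.

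The differential of $\theta$ is a self-adjoint contraction for the Frobenius norm, because its divided differences lie in $[0,1]$. Thus $\|\Theta\|_F^2\le2/n$, and for vectors $a,b$,
$$\sum_e(a^T\Theta_1b)^2\le2|a|^2|b|^2/n.\tag{18}$$

Write $\theta''(\lambda)=\int f(x)e^{ix\lambda}dx$, where $\int|f|\le C/\ell$. Duhamel's formula gives
$$\Theta_2=\int f(x)\int_{\substack{t_0+t_1+t_2=1\\t_i\ge0}}e^{ixt_0B}E_e\,e^{ixt_1B^*}E_e\,e^{ixt_2B}\,dt\,dx.$$
Since $\sum_e|E_ea|^2\le|a|^2$, we obtain
$$\sum_e|a^T\Theta_2b|\le\frac{C|a||b|}{\ell},\qquad\sum_e|\Theta_2b|^2\le\frac{C|b|^2}{n\ell^2}.\tag{19}$$

From $\theta^2\preceq2\theta^{*2}+4I/n$ we get $g^*\preceq(2+4\beta/(n\delta^2))g\preceq C\Lambda^Cg$. Set
$$V=(\theta^{*2}-\theta^2)/\delta^2,\qquad V_1=(\theta\Theta_1+\Theta_1\theta)/\delta^2,$$
$$[M]=\|M\xi\|_F+\|g^{1/2}My\|_F+\|g^{1/2}M\|_F.$$
We use $\|g^{1/2}\theta\|\le\delta$, its starred version, and the identities
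$$\delta^2V=\theta^*\Theta+\Theta\theta,\qquad\delta^2(V-V_1)=\theta\Theta_2+\Theta_2\theta+\Theta^2.$$
They give
$$\begin{gathered}\|g^{*1/2}V\xi\|_F\lesssim[\Theta],\qquad\|g^{*1/2}Vg^{1/2}\|\lesssim\|g^{1/2}\Theta\|_F,\\ \|g^{1/2}V_1\xi\|_F\lesssim[\Theta_1],\qquad\|g^{1/2}(V-V_1)\xi\|_F\lesssim[\Theta_2]+[\Theta]^2.\end{gathered}$$

The resolvent identity gives
$$H^*-H=-\frac2\delta\operatorname{tr}y^T\Theta\xi-\frac{\|\Theta\xi\|_F^2}{\delta^2}+\|g^{*1/2}V\xi\|_F^2,$$
$$\xi^*-\xi=-g^*V\xi=-gV_1\xi-g(V-V_1)\xi+gVg^*V\xi.$$
The four pointwise bounds of the lemma follow with
$$D_e=C\Lambda^C\Big(|\operatorname{tr}y^T\Theta_1\xi|+|\operatorname{tr}y^T\Theta_2\xi|^{1/2}+[\Theta_1]+n^{1/4}[\Theta_2]+|\Delta_eT|\Big).$$

A flip changes two rows of $BX$ by $O(n^{-1/2})$, so
$$|\Delta_eT|\le\frac{C(1+|(BX)_u|+|(BX)_v|)}{w\sqrt n}.$$
On $\mathcal G$ we have $\|BX\|_F=\|WX\|_F\le C\sqrt n$. This gives $\sum_e(\Delta_eT)^2\le Cn/w^2$. When $\mathcal H\le Cn$, (18) and (19) now give
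$$\sum_eD_e^2\lesssim\|\xi\|_F^2+\operatorname{tr}g+\frac{n\sqrt\beta}{\ell}+\frac{\beta\sqrt n}{\ell^2}+\frac n{w^2}\lesssim\beta(\mathcal E+r_\beta).$$

Finally, take $\beta=\beta_1$ and any graph. We have $\|g^{-1/2}(g^*-g)g^{-1/2}\|\lesssim\sqrt{\beta_1/n}$, so $|H^*-H|\lesssim H/\log^2n$. Also $|\Delta_eT|\le C/w$ and $\langle\mathcal H\rangle\le Cn$. Jensen's inequality, applied at both values of $A_e$, gives $|\Delta_eF_{\beta_1}|\lesssim n/\log^2n=o(r)$. ∎
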